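\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,url}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pbit}{P_{\mathrm{fail,bit}}}
\newcommand{\Pblock}{P_{\mathrm{fail,block}}}

\begin{document}
\title{Tree-Vote Decoding of Projective Binary Locally Recoverable Codes: A Sharp Threshold for Local Decoders at Large Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majority-logic decoding (MLD) applies to every binary linear locally recoverable code (LRC) with locality $r$ and availability $t$. On a binary symmetric channel with flip probability $p_f$, its bit-error rate vanishes when $t\eta^r\to\infty$, where $\eta=(1-2p_f)^2$. We ask how much noise locality and availability guarantee when a better decoder is used. For fixed $r\ge3$ and $t\to\infty$, we prove that every projective binary linear LRC (one without zero or repeated coordinates) can be decoded with vanishing bit-error rate in $n\,t^{O(1)}$ operations, provided that $t\eta^{r-1}$ exceeds $(r-1)^{r-1}/r^r$ by a fixed factor. This is the asymptotic threshold of belief propagation on a cycle-free graph, yet nothing is assumed about girth, expansion or the blocklength $n$. The decoder is local, in that each decision uses a neighborhood of radius $O(\log\log t)$. The constant is exact for local decoders: below it, for every radius, some symbol of some projective LRC can hardly be guessed better than by a coin toss. Both results hold on all binary memoryless symmetric channels. For arbitrary binary linear LRCs with $r\ge2$, a faster decoder reaches the same noise level up to polylogarithmic factors, and for $r=2$ a logarithmic loss is unavoidable. For $r\ge3$, an explicit code family shows that non-local polynomial estimators of degree $o(\log t)$ cannot improve the exponent.
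\end{abstract}

\section{Introduction}
A locally recoverable code (LRC) has \emph{locality} $r$ and \emph{availability} $t$ if each symbol can be computed from any of $t$ disjoint sets of at most $r$ other symbols~\cite{Gopalan,WangZhang,TamoBarg}. These codes were designed for repair in distributed storage. Their recovery sets are also the orthogonal parity checks required by \emph{majority-logic decoding} (MLD)~\cite{Reed,Massey}, so every such code comes with an error-correcting algorithm.

Ly, Soljanin and Whiting~\cite{LSW} analyzed this algorithm under random noise. Put $\eta=(1-2p_f)^2$ for the binary symmetric channel (BSC) with flip probability $p_f$, and $\eta=1-p_e$ for the binary erasure channel (BEC) with erasure probability $p_e$. Their bounds on the bit-error rate (BER) are $(1-\eta^r)^{t/2}$ and $(1-\eta^r)^t$, respectively. Thus MLD succeeds for $\eta\gg t^{-1/r}$. They also point out that general LRCs have no canonical decoder, because the class is defined by its recovery property alone. This raises a question about the class as a whole: \emph{how much random noise can be corrected efficiently on the strength of locality and availability alone?}

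Cycle-free graphs suggest an answer. Suppose that the recovery sets of a symbol, the recovery sets of their members, and so on, never meet. Belief propagation is then described by density evolution~\cite{Gallager,RU}, which for very noisy channels reduces to the recursion $\mu\mapsto\eta+t\mu^r$. This recursion has no positive fixed point exactly when
\begin{equation}\label{eq:lambda}
t\eta^{r-1}>\lambda_r\triangleq\frac{(r-1)^{r-1}}{r^r}.
\end{equation}
An LRC, however, can be very far from cycle-free. When $t$ is proportional to $n$, the recovery sets of one symbol may cover the whole codeword. Recovery sets of different symbols may also share all but one of their members. The estimates obtained after one round are then dependent, and density evolution does not apply. In fact, for $r=2$ the prediction~\eqref{eq:lambda} is false for every decoder. We prove that for $r\ge3$ it is correct for all projective binary linear codes of large availability.

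The closest earlier result that we know is due to Morrison and Noel~\cite{MN}. They obtain the constant $\lambda_r$ for hypergraph bootstrap percolation, which is iterative erasure decoding. Their hypergraph is a random sparsification of a nearly regular hypergraph that satisfies codegree conditions and has polynomially many vertices. Here the recovery sets are arbitrary and the channel may introduce errors. The exponent $1/(r-1)$ also appears in the dimension bound of Iceland and Samorodnitsky for locally correctable codes~\cite{IS}, which does not provide an error-correcting algorithm. For Reed--Muller codes, Dumer~\cite{Dumer} improves on majority decoding by using their recursive structure.

Several of our tools have precedents. Weighted votes from nonorthogonal checks go back to Rudolph and Robbins~\cite{RR}. Chains of recovery equations were used for lower bounds by Kothari and Manohar~\cite{KM}, and averages over random paths were used for synchronization in~\cite{AMMSS}. Estimating a signal by a sum over self-avoiding subgraphs, evaluated by color coding~\cite{AYZ}, follows Hopkins and Steurer~\cite{HS}. The main new step is a second-moment bound for trees of recovery sets in an arbitrary projective code.

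\subsection*{Contributions}
\begin{itemize}
\item \textbf{The cycle-free threshold without a girth assumption.}
For fixed $r\ge3$ and $\delta>0$ and large $t$, every projective binary linear LRC has a polynomial-time local decoder with BER at most $t^{-1/(2r)}$ whenever $t\eta^{r-1}\ge(1+\delta)\lambda_r$ (Theorem~\ref{thm:main}). If $t$ is linear in $n$, the block-error rate (BLER) vanishes at the same threshold (Corollary~\ref{cor:block}).

\item \textbf{A matching converse for local decoders.}
If $t\eta^{r-1}\le\lambda_r$, then for every radius there is a projective LRC with a symbol on which all decoders of that radius err with probability at least $1/2-\sqrt{\eta/2}$ (Theorem~\ref{thm:converse}).

\item \textbf{A fast decoder for all binary linear LRCs.}
For $r\ge2$, with repeated coordinates allowed, $O(nt\log t)$ operations give a small constant BER once $t\eta^{r-1}\ge C_r\log^rt$ (Theorem~\ref{thm:fast}). For $r=2$, no decoder improves this guarantee by more than a logarithmic factor (Proposition~\ref{prop:two}).

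\item \textbf{A barrier for non-local estimators.}
For $r\ge3$, there are explicit LRCs on which polynomials of degree $o(\log t)$ fail over the BSC at $\eta=t^{-1/(r-1)-\gamma}$ for any fixed $\gamma>0$, although maximum-likelihood decoding succeeds at $\eta=t^{-1+o(1)}$ (Theorem~\ref{thm:degree}).
\end{itemize}

Section~\ref{sec:prelim} defines the codes, channels and decoders. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:fast} gives the fast decoder, Section~\ref{sec:limits} proves the impossibility results, and Section~\ref{sec:conclusion} concludes.

Logarithms are to base $2$ unless indicated, and $[n]=\{1,\dots,n\}$. A codeword $\mathbf c$ is written as a sign vector $x$ with $x_i=(-1)^{c_i}$, and $x^S=\prod_{u\in S}x_u$; the same notation is used for other vectors. Asymptotic notation refers to $t\to\infty$. Implied constants may depend on $r$ and on fixed slack parameters, but never on $n$, the code or the channel. Running time counts arithmetic operations.

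\section{Codes with Availability and Local Decoders}\label{sec:prelim}
\subsection{Codes and Channels}
\begin{definition}
A binary linear code $\mathscr C$ of length $n$ is an \emph{$(r,t)_a$-LRC} if every $i\in[n]$ has $t$ pairwise disjoint \emph{recovery sets} $R\subseteq[n]\setminus\{i\}$, each of size at most $r$, such that $x_i=x^R$ for all codewords. We fix these sets and say that $i$ \emph{owns} them. The code is \emph{projective} if the columns of its generator matrix are nonzero and distinct.
\end{definition}

Projectivity will be used through the following fact.
\begin{itemize}
\item[(F)] A given product of code symbols agrees on all codewords with at most one symbol $x_i$.
\end{itemize}

Consider a binary memoryless symmetric (BMS) channel. For a uniform input $X\in\{\pm1\}$, let $D$ be the conditional mean of $X$ given the output. The \emph{parameter} of the channel is $\eta=\E D^2=\E[XD]$. For the BSC and the BEC it takes the values given in the introduction. The best guess of $X$ errs with probability
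\begin{equation}\label{eq:guess}
(1-\E|D|)/2\ge(1-\sqrt\eta)/2 .
\end{equation}
Let $D_i$ be this function of the $i$th channel output, and put $Y_i=D_i/\eta$. For a fixed transmitted word, the $Y_i$ are independent, and by symmetry
\begin{equation}\label{eq:moments}
\E Y_i=x_i,\qquad \E Y_i^2=1/\eta .
\end{equation}
A decoder can always lower $\eta$ to $\theta\eta$ by erasing each output independently with probability $1-\theta$.

Decoders may be randomized, and they know the code, the recovery sets and the channel. We write $\Pbit$ for the probability of a wrong symbol decision, maximized over symbols and codewords. Similarly, $\Pblock$ is the probability of a wrong word, maximized over codewords.

\subsection{Majority Logic and Local Decoders}
\begin{definition}
Two symbols are \emph{adjacent} if both lie in $\{i\}\cup R$ for some $i$ and some recovery set $R$ of $i$. A decoder is \emph{$\rho$-local} if its decision on each symbol uses only the channel outputs at distance at most $\rho$ from that symbol.
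\end{definition}

MLD is $1$-local. Any $\rho$ rounds of message passing along the recovery equations form a $\rho$-local decoder, whatever the messages are. The following known inequality (see, e.g.,~\cite{AB}) limits what such decoders can learn.

\begin{lemma}\label{lem:combine}
Observing one bit through independent BMS channels with parameters $\eta_1,\eta_2$ gives a BMS channel with parameter at most $\eta_1+\eta_2$.
\end{lemma}
\begin{proof}
The joint output law has density $1+D_1D_2$ with respect to the product of its marginals, and the conditional mean of the bit is $(D_1+D_2)/(1+D_1D_2)$. Hence one minus the parameter is the expectation of $(1-D_1^2)(1-D_2^2)/(1+D_1D_2)$ under the product law, with $0/0=0$. Averaging over the sign of $D_1$ shows that this is at least $(1-\eta_1)(1-\eta_2)$.
\end{proof}

On the BSC or the BEC, a recovery set of size $r$ gives a vote with parameter $\eta^r$. If all sets have this size and $\eta=O(t^{-1/(r-1)})$, then the $t$ votes together have parameter at most $t\eta^r\to0$. So at the noise levels studied below, the BER of MLD tends to $1/2$.

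\section{Analysis of Tree-Vote Decoding}\label{sec:main}
\begin{theorem}[\textbf{Decoding up to the cycle-free threshold}]\label{thm:main}
Fix $r\ge3$ and $\delta>0$, and let $t$ be sufficiently large in terms of $r$ and $\delta$. Consider any projective binary linear $(r,t)_a$-LRC of any length $n$, and any BMS channel with
\[
t\eta^{r-1}\ge(1+\delta)\lambda_r .
\]
There is an $O(\log\log t)$-local decoder that uses $n\,t^{O(1)}$ operations and has $\Pbit\le t^{-1/(2r)}$.
\end{theorem}

\begin{exmp}
For $r=3$ we have $\lambda_3=4/27$. On the BSC, MLD with sets of size three needs $1-2p_f\gg t^{-1/6}$. Theorem~\ref{thm:main} needs only $1-2p_f\ge(1+o(1))\big(4/(27t)\big)^{1/4}$.
\end{exmp}

The decoder takes a weighted vote over trees of recovery sets. We first construct the vote, then deduce the theorem from a bound on its mean squared error, and finally prove that bound.

\subsection{Construction of the Votes}
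Put $t_0=\lceil t(1+\delta/2)/(1+\delta)\rceil$ and $\lambda=(1+\delta/2)\lambda_r$. Both $t_0$ and $t-t_0$ are $\Theta(t)$. After adding erasures we may assume that
\begin{equation}\label{eq:normal}
t_0\eta^{r-1}=\lambda,\qquad\text{and hence}\qquad 1/\eta=O(t^{1/2}).
\end{equation}

\paragraph{Large overlaps}
Let $\Delta=t^{3/4}$. A set $B$ of $r-1$ symbols is \emph{popular} if more than $\Delta$ symbols own a recovery set containing $B$. A recovery set is \emph{heavy} if it has $r$ elements and contains a popular set. A symbol is \emph{ordinary} if it owns at least $t_0$ sets that are not heavy. In that case we select exactly $t_0$ of them and call them \emph{kept}. All other symbols are \emph{special}. The kept sets have the following property.
\begin{itemize}
\item[(K)] For every set $B$ of $r-1$ symbols, at most $\Delta$ symbols own a kept set containing $B$, and each of them owns only one such set.
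\end{itemize}
This is clear if $B$ is not popular. If $B$ is popular, a kept set containing $B$ must equal $B$, and it has at most one owner by (F).

Special symbols are handled by shorter relations. Let $B$ be popular. At least $\Delta-1$ symbols $a$ own a set of the form $B\cup\{a'\}$ with $a'\notin B$, and then $x_ax_{a'}=x^B$. By (F), two such pairs $\{a,a'\}$ are equal or disjoint. Fix $\lceil(\Delta-1)/2\rceil$ disjoint pairs for each popular $B$, each in a fixed order.

A special symbol $w$ owns more than $t-t_0$ heavy sets. Write each of them in a fixed way as $B\cup\{u\}$ with $B$ popular. Choose one uniformly, and then choose one of the pairs $(a,a')$ of $B$ uniformly. We call $(u,a,a')$ a random \emph{detour} of $w$. It satisfies $x_w=x_ux_ax_{a'}$. The probability that $f$ specified entries of the detour take specified values is
\begin{equation}\label{eq:detour}
O(1/\Delta)\quad\text{if }f=1,\qquad O(1/(t\Delta))\quad\text{if }f=2,3 .
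\end{equation}
The first bound follows from disjointness. For the second, any two entries determine the third by (F), while $u$ and $a$ determine both random choices.

\paragraph{Weights}
Define
\[
\mu_0=\eta,\qquad \mu_k=\eta+t_0\mu_{k-1}^r .
\]
The ratios $a_k=\mu_k/\eta\ge1$ satisfy $a_k=1+\lambda a_{k-1}^r$. Since $\lambda_r=\max_{a\ge1}(a-1)/a^r$, we have $a_k-a_{k-1}\ge\lambda-\lambda_r>0$. Therefore $b_k=\lambda^{1/(r-1)}a_k=t_0^{1/(r-1)}\mu_k$ is at least $2$ for some $k=k_0$ depending only on $r$ and $\delta$. Also $b_k\ge b_{k-1}^r$. With $L=k_0+\lceil\log_r\log t\rceil+1$ we get $b_{L-1}\ge t$, so
\begin{equation}\label{eq:L}
r^L=\Theta(\log t),\qquad \mu_{L-1}\ge1,\qquad \mu_L\ge t_0 .
\end{equation}

\paragraph{Random trees}
Fix a symbol $i$. We grow a random tree $T$ whose nodes carry a \emph{label} in $[n]$ and a \emph{level}. The root has label $i$ and level $L$. A node of level $0$ is a leaf. A node with label $w$ and level $k\ge1$ makes the following independent \emph{choice}.
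\begin{enumerate}
\item If $w$ is ordinary, the node is a leaf with probability $\eta/\mu_k$. Otherwise it picks a uniform kept set of $w$. The members of that set, in increasing order, label its children, which have level $k-1$.
\item If $w$ is special, the node picks a random detour. The three entries label its children, which have level $0$.
\end{enumerate}
In the first case each kept set is picked with probability
\begin{equation}\label{eq:pick}
\mu_{k-1}^r/\mu_k\le1/t_0 .
\end{equation}

Positions in the tree are named by \emph{addresses}. The root has the empty address. The children of $\alpha$ are $\alpha1,\alpha2,\dots$ in the first case, and the \emph{starred} addresses $\alpha1^*,\alpha2^*,\alpha3^*$ in the second. An address $\alpha$ determines its level $k(\alpha)$. We say that an address lies \emph{below} each of its prefixes, including itself. The total number of possible addresses is $N=O(r^L)=O(\log t)$.

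Call $T$ \emph{injective} if its labels are all distinct, and let $U(T)$ be its set of leaf labels. For injective $T$ we have $x^{U(T)}=x_i$. The weighted vote for $x_i$ is
\begin{equation}\label{eq:Z}
Z_i=\E_T\big[\one\{T\text{ injective}\}\,Y^{U(T)}\big].
\end{equation}
It depends only on outputs within distance $L+1$ of $i$, since a detour moves a distance of at most two.

\begin{proposition}\label{prop:mse}
For every codeword and every $i$, we have $\E(Z_i-x_i)^2\le t^{-1/(r+2)+o(1)}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We approximate $Z_i$ by color coding. Let $\chi:[n]\to[N]$ be uniformly random, and call $T$ \emph{colorful} if the labels of its nodes receive distinct colors. A colorful tree is injective. An injective tree with $j$ nodes is colorful with a probability $p_j\ge N!/N^N\ge\mathrm e^{-N}$. Hence
\[
Z_{i,\chi}=\E_T\big[\one\{T\text{ colorful}\}\,Y^{U(T)}/p_{|T|}\big]
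\]
satisfies $\E_\chi Z_{i,\chi}=Z_i$. For injective $T$ and $T'$, equation~\eqref{eq:moments} gives
\begin{equation}\label{eq:overlap}
\E\big[Y^{U(T)}Y^{U(T')}\big]=\eta^{-|U(T)\cap U(T')|}>0 .
\end{equation}
Both trees are colorful with probability at most $p_{|T|}$. Comparing term by term therefore gives $\E Z_{i,\chi}^2\le\mathrm e^N\E Z_i^2=O(\mathrm e^N)$.

Let $\widehat Z_i$ be the average of $Z_{i,\chi}$ over $\lceil t\mathrm e^N\rceil$ independent colorings. Then $\E(\widehat Z_i-Z_i)^2=O(1/t)$. The decoder outputs the sign of $\widehat Z_i$. By Markov's inequality and Proposition~\ref{prop:mse}, it errs with probability at most $t^{-1/(r+2)+o(1)}\le t^{-1/(2r)}$.

It remains to bound the running time. Popular sets and their pairs are found by radix sorting the $(r-1)$-subsets of all recovery sets. For $\Gamma\subseteq[N]$, let $F_k(w,\Gamma)$ be the expectation, over the tree grown from label $w$ at level $k$, of its leaf product times the indicator that $\chi$ maps its nodes bijectively onto $\Gamma$. This number is obtained from lower levels by summing over the $O(t^2)$ choices at the top node and over the ways to divide $\Gamma\setminus\{\chi(w)\}$ among the children. All these numbers are computed in $O(nLt^2(r+1)^N)$ operations, and $Z_{i,\chi}=\sum_\Gamma F_L(i,\Gamma)/p_{|\Gamma|}$. Since $N=O(\log t)$, the total is $n\,t^{O(1)}$.
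\end{proof}

\subsection{Overlaps of Two Trees}
Let $T$ and $T'$ be independent random trees for the same symbol $i$, with leaf label sets $U$ and $U'$. In view of~\eqref{eq:overlap}, we must control $\eta^{-|U\cap U'|}$. We sum over identical subtrees using their exact weights, and then show that all remaining ways to overlap are unlikely.

Call a subtree \emph{regular} if each of its internal nodes picked a kept set with exactly $r$ elements. By~\eqref{eq:pick} and induction, a node of level $k$ with a given label grows a given regular subtree with $\ell$ leaves with probability
\begin{equation}\label{eq:boltzmann}
\eta^{\ell}/\mu_k\quad\text{or}\quad0 .
\end{equation}

Suppose that $T$ and $T'$ are injective. A node of $T$ and a node of $T'$ are \emph{twins} if their subtrees are regular and identical as labeled trees. Their levels may differ. In particular, two leaves with the same label are twins. A node has at most one twin. A twin pair is \emph{maximal} unless the two nodes have parents that are also twins. The \emph{pattern} $\Pi$ of $(T,T')$ is the set of address pairs of the maximal twin pairs. Its addresses are called the \emph{marks} of $T$ and of $T'$.

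No mark lies below another mark of the same tree, and $U\cap U'$ is the disjoint union of the leaf label sets below the marks of $T$. Every pattern also has the following property.
\begin{itemize}
\item[(R)] The $r$ unstarred children of an address in $T$ are never all paired with the $r$ unstarred children of one address in $T'$.
\end{itemize}
Otherwise the two parents would have the same label by (F). They would then be twins, contrary to maximality.

Fix a nonempty pattern $\Pi$ that can occur, and let $s=|\Pi|\le N$. Put
\[
V(\Pi)=\E\big[\eta^{-|U\cap U'|}\,\one\{T,T'\text{ injective with pattern }\Pi\}\big].
\]
Let $\mathcal E$ be the event that all marks are present in their trees and that paired marks have equal labels. This event does not require injectivity. It depends only on the choices at the \emph{inner} addresses, by which we mean the strict ancestors of marks.

Given those choices, the subtrees below the marks are independent. Take a pair $(\alpha,\alpha')\in\Pi$ and condition on a regular subtree with $\ell$ leaves at $\alpha$. By~\eqref{eq:boltzmann}, the subtree at $\alpha'$ agrees with it with probability at most $\eta^\ell/\mu_{k(\alpha')}$, and it then contributes a factor $\eta^{-\ell}$. Consequently
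\begin{equation}\label{eq:V}
V(\Pi)\le\Pr(\mathcal E)\prod_{\text{marks }\alpha'\text{ of }T'}\frac1{\mu_{k(\alpha')}}\le\Pr(\mathcal E)\,\eta^{-s}.
\end{equation}
The same bound holds with the roles of the trees exchanged.

In either tree, call an address \emph{full} if it is a mark or if all $r$ of its unstarred children are full. A full address is a \emph{summit} if it has no full parent. These notions depend only on $\Pi$. Let $M$ and $M'$ be the numbers of summits in $T$ and $T'$. Each summit is the root of a tree in which every internal node has $r$ children and every leaf is a mark. So the numbers of full inner addresses in $T$ and $T'$ are
\begin{equation}\label{eq:count}
\frac{s-M}{r-1}\qquad\text{and}\qquad\frac{s-M'}{r-1}.
\end{equation}
By (F), the labels of the marks below a full address determine its label.

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
Each choice produces a repeated label with conditional probability $O(N/\Delta)$. Thus $x_i\E Z_i=\Pr(T\text{ injective})=1-O(N^2/\Delta)$. By~\eqref{eq:overlap},
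\[
\operatorname{Var}Z_i\le\sum_{\Pi\ne\emptyset}V(\Pi).
\]
We bound the terms by Lemmas~\ref{lem:summits} and~\ref{lem:large} below.

Let $s_0=(0.9r)^L$. By~\eqref{eq:L}, $s_0=O((\log t)^{1-c})$ for some $c=c(r)>0$. There are at most $(N^2+1)^{s_0}=t^{o(1)}$ patterns with $s\le s_0$. Each contributes at most $t^{-1/(r+2)}$ by Lemma~\ref{lem:summits}.

There are at most $(N+1)^N=t^{O(L)}$ patterns altogether. A pattern with $s>s_0$ contributes at most $t^{-\Omega(L^2)}$. This follows from Lemma~\ref{lem:summits} if $\max(M,M')>L^3$, and from Lemma~\ref{lem:large} otherwise. Since $L\to\infty$, the total contribution of these patterns is negligible.
\end{proof}

\begin{lemma}[Cost of summits]\label{lem:summits}
For large $t$, every nonempty pattern satisfies $V(\Pi)\le t^{-h/(r+2)}$, where $h=\lceil\max(M,M')/(r^2L)\rceil$.
\end{lemma}
\begin{proof}
By symmetry assume that $M'\ge M$. Condition on any $T$ for which $\mathcal E$ is possible. Then $\mathcal E$ prescribes the label of every full address of $T'$. For an inner address $\beta$ of $T'$, let $f(\beta)$ be its number of full children. Call $\beta$ a \emph{detour address} if it has a starred mark as a child. Call it \emph{critical} if it is not a detour address and $f(\beta)=r-1$.

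The event $\mathcal E$ imposes two kinds of conditions on the choice at $\beta$.
\begin{itemize}
\item If $f(\beta)\ge1$, the choice must give the full children their prescribed labels. At most one kept set can do so, because the kept sets of a symbol are disjoint. The probability is bounded by~\eqref{eq:pick}, or by~\eqref{eq:detour} at a detour address.
\item If $f(\beta)=0$ and $\beta$ has a critical child, the label of that child must own a kept set containing $r-1$ prescribed symbols. By (K), there are at most $\Delta$ such labels. The probability is at most $\Delta/t_0$.
\end{itemize}
Use the bound $1$ at all other inner addresses. These bounds hold whatever the earlier choices were. Exposing the choices from the root downwards shows that their product bounds $\Pr(\mathcal E)$.

Define the \emph{factor} of $\beta$ to be its probability bound, divided by $\mu_{k(\gamma)}$ for each full child $\gamma$, and multiplied by $\mu_{k(\beta)}$ if $\beta$ is full. The weights of full inner addresses cancel in the product, except at the root. So by~\eqref{eq:V}, $V(\Pi)$ is at most the product of all factors, divided by $\mu_L$ if the root is full. Using $\mu_k\ge\eta$ and \eqref{eq:normal}--\eqref{eq:pick}, we obtain these bounds on the factors:
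\[
\begin{array}{l|l}
\text{type of }\beta&\text{bound on the factor}\\\hline
\text{(a) full}&(\mu_{k-1}^r/\mu_k)\,\mu_{k-1}^{-r}\,\mu_k=1\\
\text{(b) critical, not the root}&\eta^{-(r-1)}/t_0=1/\lambda\\
\text{(c) critical root}&\mu_{L-1}^{-(r-1)}/t_0\le1/t_0\\
\text{(d) detour address}&O\big(\eta^{-1}/\Delta+\eta^{-3}/(t\Delta)\big)=O(t^{-1/4})\\
\text{(e) not a detour address, }1\le f\le r-2&\eta^{-(r-2)}/t_0=O(t^{-1/(r-1)})\\
\text{(f) }f=0\text{, with a critical child}&\Delta/t_0=O(t^{-1/4})\\
\text{(g) }f=0\text{, with no critical child}&1
\end{array}
\]
If the root is full, then $h=1$ and $V(\Pi)\le1/\mu_L\le1/t_0$, as required. Assume that it is not full. Call the addresses of types (c)--(f) \emph{costly}. Each has factor $O(t^{-1/(r+1)})$.

Start at the parent of a summit and move upwards as long as the current address has type (b). The walk ends at a costly address. A critical address has only one unstarred child that is not full, so at most $r$ chains of critical addresses lead to a given costly address. That address is thus reached from at most $r+r(r-1)L\le r^2L$ summits.

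Let $g$ be the number of costly addresses. We have shown that $M'\le r^2Lg$, so $g\ge h$. Every address of type (b) has a summit as a child, so there are at most $r^2Lg$ of them. Hence
\[
V(\Pi)\le\Big(\max(1,1/\lambda)^{r^2L}\cdot O\big(t^{-1/(r+1)}\big)\Big)^{g}\le t^{-g/(r+2)},
\]
because $L=O(\log\log t)$.
\end{proof}

Lemma~\ref{lem:summits} is too weak when large parts of the two trees have the same leaves in different arrangements, because the number of arrangements is factorial. The next lemma shows that such rearrangements have a large additional cost.

\begin{lemma}[Cost of rearrangements]\label{lem:large}
For large $t$, every pattern with $s>(0.9r)^L$ and $M,M'\le L^3$ satisfies $V(\Pi)\le t^{-L^2}$.
\end{lemma}
\begin{proof}
We show that for some $J\ge L^4$,
\begin{equation}\label{eq:goal}
\Pr(\mathcal E)\le(\Delta/t_0)^{J}\;t_0^{-(s-M')/(r-1)} .
\end{equation}
This suffices. Indeed, by \eqref{eq:normal}, \eqref{eq:V} and $s=O(\log t)$, it gives
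\[
V(\Pi)\le\lambda^{-s/(r-1)}\,t_0^{M'/(r-1)}(\Delta/t_0)^J\le t^{O(1)+L^3-L^4/5}.
\]

A \emph{cherry} is an address of $T$ whose $r$ unstarred children are all marks. Its \emph{group} is the set of the $r$ marks of $T'$ paired with these children. Different cherries have disjoint groups. Every full inner address of $T$ has a cherry below it, and a cherry lies below at most $L$ addresses. By~\eqref{eq:count}, there are at least $(s-M)/((r-1)L)$ cherries.

Discard the cherries whose group contains a summit of $T'$. There are at most $M'$ of them. Since $s>2.7^L$, there remain $\Omega(2.7^L/L)$ cherries, and every member of a remaining group has a full parent. Call a member $d$ of a group \emph{isolated} if no other member of that group lies below the parent of $d$.

\emph{Case 1: at least half of the remaining groups have an isolated member.}
For each such group $G$, fix an isolated member $d_G$ and let $p_G$ be its parent. Draw an arc from $G$ to another such group $H$ if a member of $H$ lies below $p_G$. The members of $H$ have at most $rL$ strict ancestors, and each address equals $p_G$ for at most $r$ groups $G$. So every in-degree is at most $r^2L$. By Tur\'an's theorem, a fraction $1/(2r^2L+1)$ of these groups can be selected with no arcs between them. The number selected is $J=\Omega(2.7^L/L^2)\ge L^4$.

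Expose the choices of $T$ at all inner addresses except the selected cherries. This reveals the labels of all marks of $T$ other than the children of those cherries. Let $G$ be selected. The $r-1$ siblings of $d_G$ are full, and no member of a selected group lies below them. Their labels on $\mathcal E$ are therefore already determined. Together with the label of $d_G$, they must form a kept set. By (K), at most $\Delta$ labels are possible for $d_G$.

This restricts the label of one specified child of the cherry of $G$ to at most $\Delta$ values. The choice at that cherry complies with probability at most $\Delta/t_0$, independently for the $J$ selected cherries. Finally, expose $T'$ from the root downwards. Each of its full inner addresses has prescribed children, which costs a factor of at most $1/t_0$. With~\eqref{eq:count}, this proves~\eqref{eq:goal}.

\emph{Case 2: at least half of the remaining groups have no isolated member.}
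Such a group $G$ has two properties.

First, no address $z$ has a member of $G$ below each of its $r$ unstarred children. Otherwise each child would have exactly one member below it. By (R), some member would not itself be a child of $z$, and that member would be isolated.

Second, the members of $G$ have at most $rL/2$ strict ancestors in total. Consider a lowest one, meaning one with no other such ancestor below it. All members below it are its children, and there are at least two of them because none is isolated. Thus there are at most $r/2$ lowest ancestors, and each lies below at most $L$ addresses.

Now, as an auxiliary experiment, let every inner address of $T'$ independently designate one of its $r$ unstarred child addresses, uniformly at random. Select $G$ if none of its members lies below a designated address. Suppose that the members of $G$ lie below $j_z$ children of a strict ancestor $z$. The first property gives $j_z\le r-1$. Also $\sum_z(j_z-1)=r-1$, so $j_z\ge2$ for at most $r-1$ addresses. By the second property, $G$ is selected with probability
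\[
\prod_z\Big(1-\frac{j_z}r\Big)\ge r^{-(r-1)}\Big(1-\frac1r\Big)^{rL/2}\ge r^{-(r-1)}2^{-L}.
\]
We can therefore fix the designations so that $J=\Omega(1.35^L/L)\ge L^4$ groups are selected.

As before, expose the choices of $T$ at all inner addresses except the selected cherries. Next expose $T'$ from the root downwards. At each full inner address, the designated child is full and has no member of a selected group below it. Its label on $\mathcal E$ is already determined, which costs a factor of at most $1/t_0$. Finally, expose the selected cherries. Their children are now prescribed by $T'$, so each costs a further factor of at most $1/t_0$. This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Block Decoding Failure Probability}
A better channel can be converted into an exponentially smaller BER by repeated subsampling.

\begin{lemma}\label{lem:amplify}
Let $K\ge1$ and $0<\beta<1/8$. Suppose that a decoder has $\Pbit\le\beta$ when each channel output is additionally erased with probability $1-1/K$. Then the symbolwise majority of $O(K\log(1/\beta))$ runs, each with fresh erasures and fresh randomness, has $\Pbit\le2(8\beta)^{K/3}$ on the original channel.
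\end{lemma}
\begin{proof}
Fix the codeword and the symbol, and let $P$ be the product law of the channel outputs. Let $\mathcal B$ be the set of output vectors on which one run fails with probability greater than $1/3$. Assume that $P(\mathcal B)>0$, and put $P^*=P(\cdot\mid\mathcal B)$. For the random set $S$ of retained coordinates,
\[
\E_S\,D_{\mathrm{KL}}(P^*_S\|P_S)\le\frac1K D_{\mathrm{KL}}(P^*\|P)=\frac1K\log\frac1{P(\mathcal B)} .
\]
This is Shearer's inequality for relative entropy. To verify it, expand both sides by the chain rule. Since $P$ is a product, convexity shows that conditioning on fewer coordinates can only decrease each term.

One run fails with probability at least $1/3$ under $P^*$ and at most $\beta$ under $P$. By data processing, the left side is at least $\frac13\log(1/\beta)-1$. Hence $P(\mathcal B)\le(8\beta)^{K/3}$. Outside $\mathcal B$, Hoeffding's inequality gives the same bound for the failure probability of the majority.
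\end{proof}

\begin{corollary}\label{cor:block}
Fix $r\ge3$ and $\delta>0$, and consider projective binary linear $(r,t)_a$-LRCs with $t\to\infty$ on BMS channels. A polynomial-time decoder achieves $\Pblock\to0$ in each of the following cases:
\begin{enumerate}
\item $n=o(t^{1+1/(2r)})$ and $t\eta^{r-1}\ge(1+\delta)\lambda_r$;
\item $\eta\ge C_r\,t^{-1/(r-1)}\log n/\log t$, for a suitable constant $C_r$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, Theorem~\ref{thm:main} leaves $o(t)$ wrong symbols in expectation. With probability $1-o(1)$ there are fewer than $t/2$, and one round of MLD corrects them all. In the second case, apply Lemma~\ref{lem:amplify} with $\beta=t^{-1/(2r)}$ and $K=27r\log n/\log t$. For large $t$ this gives $\Pbit\le2n^{-3}$, and a union bound finishes the proof.
\end{proof}

\begin{remark}
The block guarantee in~\cite{LSW} requires $\eta\ge(c\log n/t)^{1/r}$. The second case allows an asymptotically smaller $\eta$ whenever $t\ge(\log n)^{(r-1)^2}$. We claim no improvement of the BLER for smaller $t$. The BER bound of Theorem~\ref{thm:main} does not involve $n$.
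\end{remark}

\section{Fast Decoding of Arbitrary LRCs}\label{sec:fast}
The exponent in the running time of Theorem~\ref{thm:main} is large, and so is the required value of $t$. At a polylogarithmic cost in $\eta$, trees can be replaced by chains. The resulting decoder resembles $\log t$ rounds of soft MLD and does not need projectivity.

\begin{theorem}\label{thm:fast}
For every $r\ge2$ there is a constant $C_r$ with the following property. Let $t\ge2$ and $K\ge1$. On every BMS channel with
\[
t(\eta/K)^{r-1}\ge C_r\log^rt,
\]
every binary linear $(r,t)_a$-LRC can be decoded with $\Pbit\le2^{1-K}$. After preprocessing that depends only on the code, the decoder uses $O(Knt\log t)$ operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:amplify}, it suffices to achieve $\Pbit\le1/100$ in $O(nt\log t)$ operations when $t\eta^{r-1}\ge C_r\log^rt$.

\emph{Preprocessing.} Symbols with a zero generator column are known, so delete them. Write $i\equiv i'$ if $i$ and $i'$ have equal columns, and let $\nu(i)$ be the size of the class of $i$. Cancel pairs of equivalent symbols inside each recovery set; the sets remain nonempty. Let all members of a class use the recovery sets of one representative. Write the sets of $i$ as disjoint unions $\{u_{ij}\}\cup B_{ij}$ for $j\in[t]$, in the same way throughout its class.

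\emph{Decoder.} Put $b=2$ and, in this proof, $L=\lceil\log_bt\rceil$. Color the symbols independently and uniformly by $\chi(i)\in\{0,\dots,2L\}$. Define
\[
Y_i^{(c)}=(2L+1)\one\{\chi(i)=c\}Y_i,\qquad\sigma^2=(2L+1)/\eta,\qquad\tau=\sigma^{2(r-1)}/t .
\]
Then $Y_i^{(c)}$ has mean $x_i$ and second moment $\sigma^2$. For large $C_r$, the product $L\tau$ is as small as we wish; in particular $\tau\le1/b$.

For $k=0,\dots,L$, compute $z_k(i)$ as follows. If $\nu(i)\ge b^k$, it is the average of $Y^{(2k)}$ over the class of $i$. Otherwise
\begin{equation}\label{eq:chain}
z_k(i)=\frac1t\sum_{j=1}^tz_{k-1}(u_{ij})\prod_{u\in B_{ij}}Y_u^{(2k-1)} .
\end{equation}
Output the sign of $z_L(i)$.

\emph{Independent arrays.} Multiplying all variables by the corresponding symbols of $x$, we may assume that $x$ is the all-ones vector. First suppose that the arrays $Y^{(c)}$ are replaced by independent copies. Then $\E z_k(i)=1$, and we claim that
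\begin{equation}\label{eq:induction}
\E[z_k(i)z_k(i')]\le(1+2r\tau)^k\Big(1+\frac{\sigma^2\,\one\{i\equiv i'\}}{\max(\nu(i),b^k)}\Big).
\end{equation}
This is immediate if either estimate is a class average, which covers $k=0$. Otherwise the left side is the average over $j,j'\in[t]$ of
\[
\sigma^{2|B_{ij}\cap B_{i'j'}|}\;\E[z_{k-1}(u_{ij})z_{k-1}(u_{i'j'})].
\]
Apply the induction hypothesis and divide by $(1+2r\tau)^{k-1}$. For fixed $j$, at most $\nu(u_{ij})$ indices $j'$ have $u_{i'j'}\equiv u_{ij}$. So the terms with $B_{ij}\cap B_{i'j'}=\emptyset$ contribute at most $1+\sigma^2/t\le1+\tau$.

The other terms form a fraction at most $(r-1)/t$ of all terms. If $i\not\equiv i'$, we cannot have both $B_{ij}=B_{i'j'}$ and $u_{ij}\equiv u_{i'j'}$. Each of these terms is then at most $\sigma^{2(r-2)}(1+\sigma^2)$, and together they contribute at most $2(r-1)\tau$. If $i\equiv i'$, only $j=j'$ is possible, and the contribution is at most $\tau(1+\sigma^2/b^{k-1})\le\tau+\sigma^2/b^k$. This proves~\eqref{eq:induction}. Since $\sigma^2/b^L\le\tau$, we obtain
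\begin{equation}\label{eq:second}
\E z_L(i)^2\le(1+2r\tau)^{L+1}.
\end{equation}

\emph{Actual arrays.} Expanding~\eqref{eq:chain} writes $z_L(i)$ as an average of monomials, one for each chain of recovery sets ending in a random member of a class. A monomial of $z_L(i)$ or $z_L(i)^2$ vanishes if it contains one symbol with two colors. Otherwise it has the same expectation as for independent arrays. Thus~\eqref{eq:second} remains valid, and $\E z_L(i)$ is the probability that a random chain reads no symbol twice.

Consider one step and a symbol $u$ read before that step. The new set $B$ contains $u$ with probability at most $1/t$. The chain ends by reading $u$ immediately after that step with probability at most $(\nu(u)/t)/\nu(u)=1/t$. The final symbol cannot lie in the last set $B$, by the preprocessing. Hence $\E z_L(i)\ge1-2rL^2/t$, and
\[
\Pbit\le\max_i\E(z_L(i)-1)^2\le(1+2r\tau)^{L+1}-1+4rL^2/t\le1/100
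\]
when $C_r$ is large enough.
\end{proof}

\begin{remark}\label{rem:constant}
Suppose that $\eta\ge t^{-1/(r-1)+\gamma}$ for a fixed $\gamma>0$. The same proof then applies with $b=t^{\gamma/2}$, since $L=O(1)$ and $\tau=O(t^{-\gamma})$. Averaging $z_L(i)$ over the coloring gives a polynomial in $Y$ of constant degree whose mean squared error tends to zero.
\end{remark}

\section{Limits of Decoding from Availability}\label{sec:limits}
In this section the transmitted codeword is uniformly random.

\subsection{Local Decoders}
\begin{theorem}[\textbf{Converse for local decoders}]\label{thm:converse}
For all $r\ge2$, $t\ge1$ and $\rho\ge1$, there are a projective binary linear $(r,t)_a$-LRC, with specified recovery sets, and a symbol $i$ with the following property. On every BMS channel with $t\eta^{r-1}\le\lambda_r$, every $\rho$-local decoder errs on $x_i$ with probability at least $1/2-\sqrt{\eta/2}$.
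\end{theorem}
\begin{proof}
Build a tree from the root $i$ by giving each symbol of depth less than $\rho$ exactly $t$ recovery sets, each consisting of $r$ new symbols. Let $\mathscr C_0$ be the code defined by these checks. One check has weight $r+1$. Among any two or more checks of a tree, there are two that each have $r$ symbols in none of the others. So the dual distance is at least three, and $\mathscr C_0$ is projective.

Embed the generator columns of $\mathscr C_0$ linearly in $\F_2^m$, and let $\mathscr C$ be the simplex code, whose columns are all nonzero vectors of $\F_2^m$. Give every symbol that has no recovery sets yet $t$ disjoint recovery sets of size $r$ outside the tree. For large $m$ this can be done greedily: a uniform $r$-tuple with a prescribed nonzero sum has distinct nonzero entries that avoid any bounded set, with probability tending to one. The symbols within distance $\rho$ of $i$ are now exactly those of the tree, and they carry a uniform codeword of $\mathscr C_0$.

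Let $\eta_k$ be the parameter of the BMS channel from a symbol of depth $\rho-k$ to the outputs in its subtree. Then $\eta_0=\eta$. The members of one recovery set are independent uniform bits, so the conditional mean of their product is the product of their conditional means. One recovery set therefore gives a channel with parameter $\eta_{k-1}^r$. Different recovery sets are conditionally independent given their owner, and Lemma~\ref{lem:combine} yields $\eta_k\le\eta+t\eta_{k-1}^r$.

The number $a=r/(r-1)$ satisfies $1+\lambda_ra^r=a$. By induction, $\eta_k\le a\eta\le2\eta$ for all $k$. Now apply~\eqref{eq:guess}.
\end{proof}

\begin{remark}
Fix $r\ge3$, and allow local decoders of any radius that is bounded in terms of $t$. Theorems~\ref{thm:main} and~\ref{thm:converse} show that the threshold for reliable decoding of every symbol of every projective binary linear $(r,t)_a$-LRC is
\[
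\eta=(1+o(1))\,(\lambda_r/t)^{1/(r-1)} .
\]
In this sense the cycle-free graph is asymptotically the worst case. The converse does not apply to non-local decoders, such as Gaussian elimination on the BEC.
\end{remark}

\subsection{Locality Two}
The assumption $r\ge3$ in Theorem~\ref{thm:main} is necessary.

\begin{proposition}\label{prop:two}
The simplex code of length $n=2^m-1$ is a projective $(2,t)_a$-LRC with $t=(n-1)/2$. Any decoder for it with $\Pbit\le1/10$ on a BMS channel requires $t\eta=\Omega(\log t)$.
\end{proposition}
\begin{proof}
The recovery sets of a column $v$ are the pairs $\{u,u+v\}$ with $u\ne0,v$. By Markov's inequality, the decoder makes fewer than $n/4$ errors with probability at least $0.6$. The nearest codeword is then correct, since the minimum distance is $(n+1)/2$. By Fano's inequality, the outputs carry at least $0.6m-1$ bits of information about the codeword. The channel capacity is $\E[1-H_2((1-D)/2)]\le\E D^2=\eta$, where $H_2$ is the binary entropy. Hence $n\eta\ge0.6m-1$.
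\end{proof}

\subsection{Low-Degree Estimators}
We finally give a limit that holds without any restriction on the radius. Fix $r\ge3$ and a power of two $q\ge r+1$. Let $\mathscr G_m$ be the binary code with coordinates $(z,\theta)\in\F_q^m\times\F_q^*$ and codewords $\operatorname{Tr}(\theta f(z))$. Here $f$ ranges over the polynomials of degree at most $r-1$, and $\operatorname{Tr}$ is the trace to $\F_2$.

This code is projective. On each line through $z$, interpolation expresses $f(z)$ as a combination, with nonzero coefficients, of the values at $r$ other points. So $\mathscr G_m$ is an $(r,t)_a$-LRC with $t=(q^m-1)/(q-1)=\Theta(n)$.

\begin{theorem}\label{thm:degree}
Fix $r\ge3$, $q$ as above and $\gamma>0$. Transmit $\mathscr G_m$ over the BSC, with output $y\in\{\pm1\}^n$, and let $m\to\infty$.
\begin{enumerate}
\item If $\eta\ge C(\log t)^{r-1}/t$ for a suitable $C=C(r,q)$, then maximum-likelihood decoding has $\Pblock\to0$.
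\item If $\eta\le t^{-1/(r-1)-\gamma}$, then every symbol $i$ and every real polynomial $F$ of degree at most $d=\lfloor\gamma\log_qt\rfloor$ satisfy
\[
\big|\E[x_iF(y)]\big|\le t^{-\gamma/4+o(1)}\sqrt{\E F(y)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The code has dimension $O(m^{r-1})$, and its minimum distance is $\Omega(n)$ by the Schwartz--Zippel lemma. The union--Bhattacharyya bound gives $\Pblock\le2^{O(m^{r-1})}(1-\eta)^{\Omega(n)}$, which proves the first part.

For the second part we use the cumulant method of Schramm and Wein~\cite{SW}. Let $\kappa_S$ be the joint cumulant of $x_i$ and $(x_u)_{u\in S}$, so that
\[
\E[x_ix^S]=\sum_{S'\subseteq S}\kappa_{S'}\,\E x^{S\setminus S'} .
\]
Then $\kappa_\emptyset=0$, and induction gives $|\kappa_S|\le(|S|+1)^{|S|}$. Put $\epsilon=\sqrt\eta$. Realize the channel as $y_u=\xi_u+\one\{\xi_u=0\}x_u$, where the independent variables $\xi_u$ equal $0$ with probability $\epsilon$ and are uniform signs otherwise. Define
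\[
G=\sum_{|S|\le d}\kappa_S\Big(\frac\epsilon{1-\epsilon}\Big)^{|S|}\xi^S .
\]
We have $\E[\xi^{S'}y^S]=\one\{S'\subseteq S\}(1-\epsilon)^{|S'|}\epsilon^{|S\setminus S'|}\E x^{S\setminus S'}$. Hence $\E[Gy^S]=\E[x_iy^S]$ whenever $|S|\le d$, and so $\E[x_iF]=\E[GF]$. By Cauchy--Schwarz it suffices to bound $\E G^2$. For large $t$,
\begin{equation}\label{eq:G}
\E G^2\le\sum_{1\le|S|\le d}\kappa_S^2(2\eta)^{|S|}.
\end{equation}

We use Kneser's theorem for codes, due to Mirandola and Z\'emor~\cite[Thm.~3.3 and Lem.~2.10]{MZ}. Let $\mathscr A,\mathscr B$ be linear codes of full support, and let $\mathscr{AB}$ be the span of their coordinatewise products. Suppose that $\mathscr{AB}$ is \emph{indecomposable}, meaning that it is not a direct sum over a nontrivial partition of the coordinates. The theorem states that $\dim\mathscr{AB}\ge\dim\mathscr A+\dim\mathscr B-1$.

Suppose that $|S|=s$ and $\kappa_S\ne0$. Let $P\subseteq\F_q^m$ be the set of points underlying the coordinates in $S\cup\{i\}$, and let $h$ be the dimension of its affine span. The code $\mathscr A$ of affine functions on $P$ has dimension $h+1$, and the restriction of $f$ to $P$ is uniform in $\mathscr A^{r-1}$. If $\mathscr A^{r-1}$ were decomposable, the variables of the cumulant would split into two nonempty independent families, and $\kappa_S$ would vanish. So $\mathscr A^{r-1}$ is indecomposable. The same holds for all lower powers, since a decomposition passes to higher powers. Kneser's theorem now gives
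\[
s+1\ge|P|\ge\dim\mathscr A^{r-1}\ge(r-1)h+1 .
\]
Thus $P$ lies in an affine subspace through the point of $i$ that is spanned by $\lfloor s/(r-1)\rfloor$ vectors. The number of such sets $S$ is at most $q^{ms/(r-1)}q^{(s/2+1)s}$. Substituting in~\eqref{eq:G},
\[
\E G^2\le\sum_{s\ge1}\Big(2\eta(d+1)^2q^{m/(r-1)}q^{d/2+1}\Big)^s\le t^{-\gamma/2+o(1)}.\qedhere
\]
\end{proof}

\begin{remark}
Together with Remark~\ref{rem:constant}, this identifies $1/(r-1)$ as the exact exponent for bounded-degree polynomial estimation on $\mathscr G_m$. It is not a proof of computational hardness, and low-degree bounds do not imply such hardness in general~\cite{Mao}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Availability guarantees more protection against random noise than MLD extracts from it. For fixed $r\ge3$ and large $t$, every projective binary linear LRC can be decoded in polynomial time up to the cycle-free threshold, and no local decoder has a better worst-case guarantee. Three questions remain open here. The first is whether the sharp constant persists when coordinates repeat. The second is whether the BLER vanishes at this constant for all $t=n^{\Omega(1)}$. The third is whether some non-local polynomial-time decoder improves the exponent on the BSC for all LRCs with $r\ge3$.

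\end{document}
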